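# A Simplex Algorithm for Infinite-horizon Linear Programs with Logarithmically Many Pivots per Period

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discounted countably-infinite linear programs (CILPs) that have no dynamic programming or network structure. The constraint matrix is deterministic, and is arbitrary apart from bounds on the size of its entries. The variables are bounded, the origin is strictly feasible, and the costs and right-hand sides carry independent noise. We give a simplex algorithm that uses finite data and computation per pivot, improves at every pivot, and converges to the optimal solution. For a staircase matrix and discount factor $\alpha$, each variable enters or leaves the basis $O(\log\frac1{1-\alpha})$ times in expectation during the entire infinite run. The number of pivots needed for a given accuracy is therefore within this logarithmic factor of the best possible. A nearly linear bound also holds, with any prescribed probability, for dense matrices with exponentially decaying entries. The analysis is new for finite programs as well. It shows that an undiscounted $T$-period staircase program with noisy costs and right-hand sides is solved exactly in $O(T\log T)$ expected pivots.

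## 1 Introduction

Planning problems with no natural final date lead to linear programs (LPs) of the form

$$\text{(P)}\qquad \max\ \sum_j c_jx_j\quad\text{s.t.}\quad \sum_j a_{ij}x_j\le b_i\ \text{ for all } i,\qquad x\ge 0,\quad x\in\ell_\infty,$$

with countably many rows and columns. Each row and column belongs to a period $0,1,2,\ldots$, and the objective coefficients are discounted by a factor $\alpha$ per period. The matrix is a *staircase* matrix if the rows of period $t$ involve only columns of periods $t-1$ and $t$.

A simplex algorithm for (P) should move along edges of the feasible region, improve at every step, and converge to optimality. It is *implementable* if each pivot needs only finite data and computation. This paper is about how many pivots such an algorithm needs.

### 1.1 Motivation and Contribution

Lee, Epelman, Romeijn, and Smith [14] gave an implementable simplex algorithm for the CILP of a countable-state Markov decision process (MDP). Their matrix may be dense, and their analysis rests on its dynamic programming structure. They ask how many iterations are needed for a given accuracy, and whether the approach extends to more general CILPs.

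We take up the two questions together, for CILPs without that structure. We show that noise in $b$ and $c$ can replace it. Let $\eta$ and $\sigma$ be the relative sizes of the noise in $b$ and $c$. Let $H\approx1/(1-\alpha)$, and let $T\approx H\log(H/\epsilon)$ be the number of periods that matter for accuracy $\epsilon$. Omitting polynomial factors in the size of a period and the norm of the matrix, our results are as follows.

1. For a staircase matrix, each variable enters or leaves the basis $O(\log H/\sqrt{\sigma\eta})$ times in expectation over the whole run. An $\epsilon$-optimal solution is reached in $O(T\log H/\sqrt{\sigma\eta})$ expected pivots. On some instances every simplex method started at the origin needs $\Omega(T)$ pivots.
2. For a dense matrix with exponentially decaying entries, $T/\sqrt{\sigma\eta}$ pivots suffice up to logarithmic factors, with any fixed probability below one.
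3. A finite undiscounted staircase LP with $T$ periods is solved exactly in $O(T\log T/\sqrt{\sigma\eta})$ expected pivots. Packing LPs of bounded treewidth also need only a nearly linear number.

The main tool is Theorem 4.2. It bounds how often *one* variable enters or leaves the basis along a parametric simplex path. The bound contains neither the dimension nor any condition number of a basis, and this is what allows us to pass to infinitely many variables.

These are smoothed bounds: they concern the noisy instance, in exact arithmetic, and are not worst-case bounds. In particular, they do not bound the algorithm of [14] on deterministic data.

### 1.2 Literature Review

Simplex methods for CILPs have been developed for network flows [18, 20] and for MDPs [12, 14]. The shadow simplex method [11] pivots in a sequence of growing finite-dimensional truncations, and our outer loop is in the same spirit. The methods of [10, 21] cover broader classes and converge in value, but a single iteration need not be finite. None of these papers bounds the number of pivots by a polynomial in the effective horizon.

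For finite discounted MDPs, Ye [23] and Scherrer [19] proved worst-case pivot bounds. For general finite LPs, the smoothed analysis of Spielman and Teng [22] perturbs every matrix entry, which destroys staircase structure. In that model Bach and Huiberts [2] obtain $O(\sigma^{-1/2}n^{11/4}\log^{7/4}m)$ pivots for $n$ variables and $m$ constraints.

The closest earlier work leaves the matrix alone. Kelner and Spielman [13] perturb the right-hand side. Bach, Black, Huiberts, and Kafer [1] combine such a perturbation with a random auxiliary objective, and obtain a polynomial bound for well-scaled LPs. Brunsch et al. [5] treat minimum-cost flows with noisy costs. The hypotheses of these papers differ from ours, and their bounds grow faster than linearly in the size of the problem. Pricing rules for staircase LPs were studied experimentally by Fourer [7]. We know of no earlier nearly linear pivot bound for arbitrary staircase matrices.

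Our algorithm combines three classical ideas: the parametric rule of Gass and Saaty [8], Borgwardt's device of introducing variables gradually from a feasible origin [4], and George's nested dissection order [9]. The exponential weights in Lemma 3.2 are in the manner of Combes and Thomas [6]. Appendix A uses Minty's parametrization of monotone sets [16], and Appendix B uses a gap estimate of the kind found in [3].

### 1.3 Organization

Section 2 gives the assumptions, two examples, and background. Section 3 studies the restrictions of (P) to finitely many columns. Section 4 proves the counting theorem, states the algorithm, and analyzes it. Section 5 treats finite LPs, and Section 6 lists open questions.

## 2 Infinite-horizon Linear Programs

### 2.1 Problem Formulation

Write $t(i)$ and $t(j)$ for the periods of row $i$ and column $j$. Let $\mathcal F=\mathcal F(b)$ be the feasible region of (P). A *variable* $z_k$ is either a column variable $x_k$ or the slack $b_k-\sum_ja_{kj}x_j$ of a row $k$. A variable *changes status* when it enters or leaves the basis. A density is *unimodal* if its superlevel sets are intervals.

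**Assumption** *There are numbers $d,\kappa\ge1$ and $\sigma,\eta\in(0,1]$ such that the following hold.*

**A1** *Each period has at most $d$ rows and at most $d$ columns. Moreover,*
$$\sum_j|a_{ij}|\,e^{|t(i)-t(j)|}\le\kappa\ \text{ for all } i,\qquad \sum_i|a_{ij}|\le\kappa\ \text{ for all } j.$$

**A2** *Each $b_i$ lies in a compact interval $B_i\subset[1,\infty)$. For every $b\in\prod_iB_i$, all points of $\mathcal F(b)$ satisfy $x_j\le1$ for all $j$.*

**A3** *$|c_j|\le\alpha^{t(j)}$, where $e^{-1/(4\kappa)}\le\alpha<1$.*

**A4** *The $b_i$ and $c_j$ are independent random variables with unimodal densities. The density of $b_i$ is at most $1/\eta$, and that of $c_j$ is at most $\alpha^{-t(j)}/\sigma$.*

The constants $1$ in A2 are a choice of units. A1 allows infinitely many nonzeros, of either sign, in every row and column. A3 concerns slow discounting, the case in which many periods matter. A4 holds, for example, when arbitrary data are perturbed by uniform noise of widths $\eta$ and $\sigma\alpha^{t(j)}$.

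Throughout the paper,
$$W\triangleq19d\kappa^2,\qquad K\triangleq d\sqrt{\frac{19\kappa^3}{\sigma\eta}},\qquad r\triangleq\lceil\ln\kappa\rceil,$$
and $H$ is the power of two with $1\le H\ln(1/\alpha)<2$. Then
$$r\le\kappa,\qquad 4\kappa\le H<\frac2{1-\alpha},\qquad e^{-2}<\alpha^H\le e^{-1}.\tag{1}$$

### 2.2 Examples

**Example 1** (Production planning) The activities $x_t$ of period $t$ consume resources $C_tx_t$. The available resources are an endowment $b_t\ge1$ and the output $\sum_{s<t}A_{ts}x_s$ of earlier activities. Each activity has a capacity row $2x_j\le b_i$ with $b_i\in[1,2]$, so A2 holds. With one-period lags the matrix is a staircase matrix. With investments that depreciate geometrically, a column has infinitely many nonzeros. For bounded coefficients, A1 then holds after a fixed number of consecutive periods are merged into one.

**Example 2** (Multistage programs with penalties) The origin need not be feasible in the original model. Take a staircase system $\sum_ja_{ij}x_j\le h_i+v_i$, with capacity rows as above and bounded data. Here $h_i$ may have either sign, and the violation $v_i\ge0$ is charged at a positive discounted rate.

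Choose a constant $U\ge1+|h_i|+\sum_j|a_{ij}|$ for all $i$. Add a column $x_i'$ with the row $2x'_i\le b'_i\in[1,2]$, and substitute $v_i=U(b'_i-2x'_i)$. Row $i$ becomes
$$\sum_ja_{ij}x_j+2Ux'_i\le b_i,\qquad b_i\triangleq h_i+Ub'_i\ge1.$$
The only new restriction is $v_i\le Ub_i'$, which excludes no optimal solution. After the objective is rescaled, the model has the required form. A4 then asks that the costs and penalty rates be noisy, and that $h_i=b_i-Ub'_i$ carry two independent noise terms.

### 2.3 Background

The first lemma reduces the noise to a uniform distribution on a line segment.

**Lemma 2.1** *Let $X\in\mathbb R^n$ have independent coordinates, where $X_i$ has a unimodal density that is bounded by $1/\eta_i$ and supported in a compact interval. Let $p\ne0$. Then we can write $X=X^0+\xi p$, with a random $\tau>0$, so that:*

- *the segment $X^0+[0,\tau]p$ lies in the product of the intervals;*
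- *given $(X^0,\tau)$, the number $\xi$ is uniform on $[0,\tau]$;*
- $\mathbb E[1/\tau]\le\sum_i|p_i|/\eta_i$.

**Proof:** Let $(X_i,Y_i)$ be uniform on the region under the graph of the $i$th density, independently over $i$. Given $Y$, the vector $X$ is uniform on a box with side lengths $\ell_i(Y_i)$. The variable $Y_i$ has density $\ell_i$ on $[0,1/\eta_i]$, so $\mathbb E[1/\ell_i(Y_i)]\le1/\eta_i$.

Let $X^0+[0,\tau]p$ be the chord of the closed box through $X$. By Fubini's theorem, $X$ is conditionally uniform on it. For $h>0$,
$$\mathbb E[\min(h,\tau)/\tau\mid Y]=\mathbb P(X+hp\notin\text{box}\mid Y)\le h\sum_i|p_i|/\ell_i(Y_i).$$
Divide by $h$, let $h\downarrow0$, and average over $Y$. □

Next, consider a finite LP that maximizes $c^Tx$ over a polytope $\{x\ge0:Ax\le b\}$, and fix a linear function $g$. At a feasible basis, let $\bar c_k$ and $\bar g_k$ be the reduced costs of a nonbasic variable $k$ for $c$ and for $g$. The *parametric rule* [8] stops if no $\bar c_k$ is positive. Otherwise it brings into the basis a variable that maximizes $\bar c_k/\bar g_k$ among those with $\bar c_k>0$.

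**Proposition 2.2** (cf. [8]) *Suppose $(b,c)$ has a density. With probability one, $c^Tx$ is constant on no edge, and the following holds. Started at a basis that is optimal for $c^Tx-\Lambda g(x)$ with $\Lambda>0$, the parametric rule reaches the optimum of $c^Tx$. Each pivot strictly increases $c^Tx$. Each pivot traverses an edge that is exactly the set of maximizers of $c^Tx-\lambda g(x)$ for some $\lambda\in(0,\Lambda]$. The entering and leaving variables each vanish at exactly one end of this edge.*

**Proof:** For $b$ outside finitely many hyperplanes, every basis is nondegenerate. Given $b$, let $c$ avoid finitely many proper subspaces. Then $c^Tx$ is constant on no edge, and no function $c^Tx-\lambda g(x)$ is constant on a two-dimensional face.

Suppose the current basis is optimal for the parameter $\lambda'>0$. Then $\bar c_k\le\lambda'\bar g_k$ for all nonbasic $k$, so the largest ratio $\lambda$ lies in $(0,\lambda']$. The basis is also optimal for $\lambda$, and there the entering variable has reduced cost zero. Hence the next basis, and the edge leading to it, are optimal for $\lambda$. The optimal face cannot be larger than this edge. Nondegeneracy gives the remaining claims. □

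## 3 Finite Restrictions

For a finite set $J$ of columns, let $\mathcal F_J=\{x\in\mathcal F:x_j=0\text{ for }j\notin J\}$. This is a face of $\mathcal F$, so its vertices and edges are extreme points and edges of $\mathcal F$.

**Lemma 3.1** *Suppose all columns of $J$ have period less than $T$. Then $\mathcal F_J$ is the polytope defined by nonnegativity and the rows of period less than $T+r$. All other slacks are positive on $\mathcal F_J$.*

**Proof:** An omitted row has $\sum_{j\in J}|a_{ij}|\le\kappa e^{-r-1}\le1/e$. It therefore holds strictly on $[0,2]^J$. Suppose $x\ge0$ satisfies the retained rows and $\max_jx_j>1$. Scale $x$ down until this maximum lies in $(1,2]$. Since $b\ge0$, the scaled point belongs to $\mathcal F$, contrary to A2. So every solution of the retained rows lies in $[0,1]^J$, and hence in $\mathcal F_J$. □

We extend dual solutions of this finite LP by zeros. The next lemma bounds them independently of $J$.

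**Lemma 3.2** *Let $b\in\prod_iB_i$, and let $\phi_j\le\alpha^{t(j)}$ for $j\in J$. Let $y$ be an optimal dual solution of $\max\{\phi^Tx:x\in\mathcal F_J\}$. Then, for every row $i$ and every column $j$ of (P),*
$$y_i\le18d\kappa\,\alpha^{t(i)},\qquad c_j-\sum_ia_{ij}y_i\le W\alpha^{t(j)}.$$

**Proof:** Fix a period $s$. For each row or column $k$, put $\omega_k=\exp(-|t(k)-s|/(2\kappa))$. By convexity, $e^{\theta u}-1\le\theta(e^u-1)$ for $\theta\in[0,1]$. Hence A1 gives
$$\sum_j|a_{ij}|\,|\omega_i-\omega_j|\le\omega_i\sum_j|a_{ij}|\left(e^{|t(i)-t(j)|/(2\kappa)}-1\right)\le\frac{\omega_i}2.$$
Let $x\in[0,1]^J$ be a primal optimum. Using $b\ge1$, and complementary slackness for the rows and then for the columns,
$$\sum_i\omega_iy_i\le\sum_i\omega_iy_ib_i=\sum_{i,j}\omega_iy_ia_{ij}x_j\le\sum_{j\in J}\omega_j\phi_jx_j+\frac12\sum_i\omega_iy_i.$$
By A3, $\omega_j\alpha^{t(j)}\le\alpha^se^{-|t(j)-s|/(4\kappa)}$. Therefore
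$$\sum_i\omega_iy_i\le2d\alpha^s\sum_{n\in\mathbb Z}e^{-|n|/(4\kappa)}\le2d(1+8\kappa)\alpha^s\le18d\kappa\,\alpha^s.$$
Taking $s=t(i)$ proves the first claim. For the second, take $s=t(j)$ and use $|a_{ij}|\le\kappa\omega_i$. □

Suppose we hold an optimal basis for $\mathcal F_{J^-}$. Let $G$ be a finite set of further columns, all of period at least $s$, and put $J=J^-\cup G$. To *release* $G$ means to run the parametric rule on $\mathcal F_J$ from this basis, with
$$g(x)=\sum_{j\in G}x_j.$$
The slacks of newly retained rows start as basic. We call this computation a *stage*. By Lemma 3.2, the starting basis is optimal for $c^Tx-\Lambda g(x)$ with $\Lambda=W\alpha^s$, so Proposition 2.2 applies.

**Lemma 3.3** *Suppose $J$ is the disjoint union of $J_1\supseteq G$ and $J_2$, and no row has nonzeros in both. Then, with probability one, only columns in $J_1$ and slacks of rows with a nonzero in $J_1$ change status during the stage.*

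**Proof:** We have $\mathcal F_J=\mathcal F_{J_1}\times\mathcal F_{J_2}$. On the second factor the parametric objective does not depend on $\lambda$, and it has a unique maximizer. So the coordinates in $J_2$ stay fixed. □

## 4 Simplex Algorithm

### 4.1 Counting Status Changes

We begin with a deterministic inequality that holds for every polytope. We write $|I|$ for the length of an interval $I$.

**Lemma 4.1** *Let $Q$ be a polytope, and let $v,u,g$ be linear functions with $0\le g\le M$ on $Q$. For real $\xi$ and $\gamma$, let $n(\xi,\gamma)$ be the number of edges $f$ of $Q$ such that:*

- *$u$ and $g$ are both nonconstant on $f$;*
- *$\xi\in u(f)$;*
- *$f$ is exactly the set of maximizers of $v+\gamma u-\lambda g$ for some $\lambda\in[0,\Lambda]$.*

*Then, for all bounded intervals $I$ and $\Gamma$,*
$$\int_I\int_\Gamma n(\xi,\gamma)\,d\gamma\,d\xi\le\sqrt{\Lambda M\,|I|\,|\Gamma|}.$$

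**Proof:** For each edge $f$ on which $u$ and $g$ are nonconstant, define
$$X_f=\{z\in\operatorname{relint}f:u(z)\in I\},$$
$$S_f=\{(\gamma,\lambda)\in\Gamma\times[0,\Lambda]:f=\arg\max\nolimits_Q(v+\gamma u-\lambda g)\}.$$
Both sets are convex. Discard $f$ if either is empty. Let $U_f=u(X_f)$ and $G_f=g(X_f)$, and let $\Gamma_f$ and $\Lambda_f$ be the two coordinate projections of $S_f$. These four sets are intervals, and the integral equals $\sum_f|U_f||\Gamma_f|$.

Let $w$ be the direction of $f$. Then $|U_f|\,|g(w)|=|G_f|\,|u(w)|$. The set $S_f$ lies on the line $v(w)+\gamma u(w)-\lambda g(w)=0$, so $|\Gamma_f|\,|u(w)|=|\Lambda_f|\,|g(w)|$. It follows that $|U_f||\Gamma_f|=|G_f||\Lambda_f|$, and hence
$$|U_f||\Gamma_f|=\sqrt{|U_f||\Lambda_f|}\,\sqrt{|G_f||\Gamma_f|}.\tag{2}$$

Now take distinct edges $f$ and $f'$. Let $z\in X_f$, $z'\in X_{f'}$, $(\gamma,\lambda)\in S_f$, and $(\gamma',\lambda')\in S_{f'}$. Since $z'\notin f$ and $z\notin f'$,
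$$(v+\gamma u-\lambda g)(z-z')>0,\qquad(v+\gamma'u-\lambda'g)(z'-z)>0.$$
Adding these inequalities gives
$$(\gamma-\gamma')\,(u(z)-u(z'))>(\lambda-\lambda')\,(g(z)-g(z')).\tag{3}$$

Both sides of (3) would vanish if $u(z)=u(z')$ and $\lambda=\lambda'$. So the rectangles $U_f\times\Lambda_f$ are pairwise disjoint subsets of $I\times[0,\Lambda]$. Both sides would also vanish if $g(z)=g(z')$ and $\gamma=\gamma'$. So the rectangles $G_f\times\Gamma_f$ are pairwise disjoint subsets of $[0,M]\times\Gamma$. Summing (2) and applying the Cauchy–Schwarz inequality proves the lemma. □

To apply the lemma to a variable $z_k$, we need noise in its lower bound and in its cost. The noise in $b$ and $c$ already contains both. Let $p$ be the column of $z_k$ in the matrix $[A\ I]$, and let $q$ be the gradient of $z_k$ as a function of $x$. For a column variable, $q$ is a unit vector. For a slack, $p$ is a unit vector and $q_j=-a_{kj}$.

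**Theorem 4.2** *Let $A$ be a finite matrix. Let the $b_i$ and $c_j$ be independent, with unimodal densities bounded by $1/\eta_i$ and $1/\sigma_j$ and supported in compact intervals. Suppose that for every $b$ in the product of its intervals, $\{x\ge0:Ax\le b\}$ is a nonempty polytope on which $0\le g\le M$.*

*Let $N_k$ be the number of edges that are exactly the set of maximizers of $c^Tx-\lambda g(x)$ for some $\lambda\in[0,\Lambda]$, and on which $z_k$ vanishes at exactly one end. Then*
$$\mathbb EN_k\le\left(\Lambda M\sum_i\frac{|p_i|}{\eta_i}\sum_j\frac{|q_j|}{\sigma_j}\right)^{1/2}.$$

**Proof:** Boundedness implies $p\ne0$. If $q=0$, then $z_k$ is constant and $N_k=0$. Otherwise, apply Lemma 2.1 independently to $b$ and $c$ to write
$$b=b^0-\xi p,\qquad c=c^0+\gamma q.\tag{4}$$
Given $(b^0,\tau,c^0,\tau')$, the pair $(\xi,\gamma)$ is uniform on $[0,\tau]\times[0,\tau']$. Condition on these four quantities, and put
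$$Q=\{z\ge0:[A\ I]z=b^0\},\qquad v(z)=(c^0)^Tx,\qquad u(z)=z_k.$$
Adding $\xi$ to the $k$th coordinate maps $\{z\ge0:[A\ I]z=b\}$ onto $Q_\xi=Q\cap\{u\ge\xi\}$. Under this translation, $c^Tx-\lambda g(x)$ becomes $v+\gamma u-\lambda g$ plus a constant.

Let $f_0$ be an edge of $Q_\xi$ counted by $N_k$, with parameter $\lambda$. We have $u>\xi$ in its relative interior and $u=\xi$ at one end. Near a relative interior point of $f_0$, the sets $Q$ and $Q_\xi$ coincide. That point is therefore a local, and hence a global, maximizer on $Q$. So the set $f$ of maximizers on $Q$ satisfies $f\cap Q_\xi=f_0$, and $f$ is an edge of $Q$.

With probability one, $g$ is nonconstant on $f_0$, since otherwise $c^Tx$ would be constant on an edge. Distinct edges $f_0$ give distinct edges $f$. Thus $N_k\le n(\xi,\gamma)$ almost surely.

By Lemma 4.1, the conditional expectation of $N_k$ is at most $\sqrt{\Lambda M/(\tau\tau')}$. Finally, $\mathbb E[(\tau\tau')^{-1/2}]\le(\mathbb E[1/\tau]\,\mathbb E[1/\tau'])^{1/2}$, and Lemma 2.1 bounds both factors. □

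For any restriction of (P), Assumptions A1, A3, and A4 give
$$\mathbb E[1/\tau]\;\mathbb E[1/\tau']\le\sum_i\frac{|p_i|}{\eta}\sum_j\frac{|q_j|}{\sigma\alpha^{t(j)}}\le\frac{\kappa\,\alpha^{-t(k)}}{\sigma\eta}.\tag{5}$$
For a column variable this is the column bound in A1. For a slack it is the row bound, because $\alpha^{-t(j)}\le\alpha^{-t(k)}e^{|t(k)-t(j)|}$. Taking $\Lambda=W\alpha^s$ and $M=dD$ in Theorem 4.2, we obtain the following.

**Corollary 4.3** *Let $J^-$ and $G$ be deterministic, and let the columns of $G$ have periods in $[s,s+D)$. When $G$ is released, the expected number of status changes of variable $k$ is at most $K\sqrt D\,\alpha^{(s-t(k))/2}$.*

### 4.2 Simplex Algorithm

If the periods were released in their natural order, Corollary 4.3 would give a bound of order $KH$ for each variable. We instead leave some periods unreleased, so that they separate the others. Each variable then takes a substantial part in only $O(\log H)$ stages.

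The algorithm has one parameter, a power of two $D\le H$, which is the thickness of the separators. For a multiple $s$ of $D$, let $G_s$ be the set of columns with periods in $[s,s+D)$.

**An implementable simplex algorithm for infinite-horizon LPs**

1. Initialize: Set $x=0$ with all slacks basic, and set $R=0$. No column is released.
2. For $L=D,2D,4D,\ldots,H/2$ in this order, and for each odd multiple $s$ of $L$ in $[RH,(R+1)H)$, release $G_s$.
3. Release $G_{RH}$. Set $R=R+1$ and go to Step 2.

Step 2 is empty when $D=H$. We call one pass through Steps 2 and 3 a *round*. At the end of round $R$, exactly the periods below $(R+1)H$ have been released. The order of release does not depend on $b$ or $c$, so Corollary 4.3 applies to every stage.

### 4.3 Proof of Convergence

**Theorem 4.4** *With probability one, the following hold. Every stage uses finite data and computation. Every pivot moves along an edge of $\mathcal F$ to an extreme point of strictly greater value. If $T$ is a multiple of $H$, then once all periods below $T$ are released, the current value is within $dW\alpha^T/(1-\alpha)$ of optimal. Problem (P) has a unique optimal solution $x^\star$, and the iterates converge to it coordinatewise.*

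**Proof:** The first two claims follow from Lemma 3.1 and Proposition 2.2, since there are only countably many stages.

Let $\hat x$ and $y$ be the primal and dual optima when exactly the periods below $T$ are released. The vector $y$ is nonnegative and finitely supported, and all released columns have nonpositive reduced cost. For any $x\in\mathcal F$, Lemma 3.2 gives
$$c^Tx=y^TAx+\sum_j\Big(c_j-\sum_ia_{ij}y_i\Big)x_j\le y^Tb+\sum_{t(j)\ge T}W\alpha^{t(j)}\le c^T\hat x+\frac{dW\alpha^T}{1-\alpha}.$$

The rows and the objective are absolutely summable. So $\mathcal F$ is compact in the product topology, and the objective is continuous on it. The optimal value is a convex function of each $c_j$, and the $j$th coordinate of any optimal solution is a subgradient. A convex function of one variable is differentiable outside a countable set. By A4, the optimal solution is therefore almost surely unique. Every limit point of the iterates is optimal, so the iterates converge to it. □

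### 4.4 Number of Pivots

In a stage of Step 2 with indices $L$ and $s$, call variable $k$ *near* if $t(k)\in[s-L,\,s+L+D)$, and *far* otherwise. In a stage of Step 3, call every variable near. Define
$$\Phi(D)\triangleq K\sqrt D\,\big(6\log_2(H/D)+19\big).$$

**Lemma 4.5** *For each variable, the expected total number of its status changes, over all stages in which it is near, is at most $\Phi(D)$.*

**Proof:** Let $t$ be the period of the variable. We sum the bounds of Corollary 4.3.

Step 2 uses $\log_2(H/D)$ values of $L$. For each of them, the intervals $[s-L,s+L+D)$ have length at most $3L$ and are spaced $2L$ apart. So at most two of them contain $t$. For such a stage $t-s\le H$, and hence $\alpha^{(s-t)/2}\le e<3$ by (1).

By Lemma 3.1 and (1), the variable can change status during the release of $G_s$ only if $t<s+2H$. In Step 3, $s$ is a multiple of $H$. The sum of $\alpha^{(s-t)/2}$ over those stages is therefore at most
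$$\frac{\alpha^{-H}}{1-\alpha^{H/2}}\le\frac{e^2}{1-e^{-1/2}}<19.\qquad\square$$

During a stage of Step 2, the sets $G_{s-L}$ and $G_{s+L}$ are still unreleased. The released columns $J$ thus split into
$$J_1=\{j\in J:s-L+D\le t(j)<s+L\}\supseteq G_s,\qquad J_2=J\setminus J_1.\tag{6}$$
The periods of $J_1$ and those of $J_2$ are more than $D$ apart. A dense matrix couples the two parts, but only weakly.

**Lemma 4.6** *In a stage of Step 2, the probability that some far variable changes status is at most $300\,dKH^{3/2}e^{-D/8}$.*

**Proof:** In Appendix A.

We can now state the main result.

**Theorem 4.7** *Assume A1–A4. Let $\epsilon,\delta\in(0,1)$, and put*
$$T=H\left\lceil\ln\frac{dW}{(1-\alpha)\epsilon}\right\rceil.$$
*Let $N_\epsilon$ be the number of pivots made until the value is within $\epsilon$ of optimal.*

*(a) Suppose the matrix is a staircase matrix and $D=1$. Over the entire run, each variable changes status at most $K(6\log_2H+19)$ times in expectation, and*
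$$\mathbb EN_\epsilon\le2dTK(6\log_2H+19)=O\!\left(\frac{d^2\kappa^{3/2}}{\sqrt{\sigma\eta}}\;T\log\frac1{1-\alpha}\right).$$

*(b) For any matrix, take $D=H$. Over the entire run, each variable changes status at most $19K\sqrt H$ times in expectation, and $\mathbb EN_\epsilon\le38dTK\sqrt H$.*

*(c) For any matrix, let $D$ be the least power of two that is at least $\min\{H,\ 8\ln(600dKT^3/\delta)\}$. With probability at least $1-\delta$,*
$$N_\epsilon\le\frac{4dT\,\Phi(D)}\delta=O\!\left(\frac{dK}{\delta}\;T\,\log H\,\sqrt{\log(dKT/\delta)}\right).$$

**Proof:** By (1) and Theorem 4.4, the value is within $\epsilon$ of optimal once the periods below $T$ are released. Until then, only variables of period less than $T+r\le2T$ change status. There are at most $4dT$ of them, and each pivot changes the status of two.

(a) No row of a staircase matrix has nonzeros in both parts of (6). No far column belongs to $J_1$, and no far row has a nonzero in $J_1$. By Lemma 3.3, far variables never change status. Lemma 4.5 now gives both claims.

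(b) There are no stages of Step 2, and hence no far variables. Lemma 4.5 again gives both claims.

(c) At most $T$ stages are needed. If $D=H$, there are no far variables. Otherwise, by Lemma 4.6 and $H\le T$, the probability that a far variable changes status in any of these stages is at most $300dKT^3e^{-D/8}\le\delta/2$.

By Lemma 4.5, the expected number of status changes of near variables is at most $4dT\Phi(D)$. By Markov's inequality, this number exceeds $8dT\Phi(D)/\delta$ with probability at most $\delta/2$. Outside these two events, $N_\epsilon\le4dT\Phi(D)/\delta$. □

**Remark 4.8** The factor $T$ is necessary. Take one column per period, with the row $2x_t\le b_t\in[1,2]$ and with $c_t\in[\alpha^t/2,\alpha^t]$. After $n$ pivots from the origin, under any rule, at most $n$ columns are positive. The optimality gap is then at least $\alpha^n/(4(1-\alpha))$, so accuracy $\epsilon$ requires $n=\Omega(T)$.

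Because the bounds on status changes cover the whole run, the bases converge as well as the values.

**Corollary 4.9** *In cases (a) and (b), with probability one, each variable has an eventually constant status. It is eventually basic if and only if it is positive at $x^\star$.*

*In case (a), let $T'>t(k)$ be a multiple of $H$. Once the periods below $T'$ are released, variable $k$ keeps its status forever with probability at least $1-3K\alpha^{(T'-t(k))/2}$.*

**Proof:** In Appendix B.

## 5 Finite Linear Programs

For a finite horizon, no discounting is needed.

**Theorem 5.1** *Consider a staircase LP with $T$ periods that satisfies A1–A4, but with $\alpha=1$. A primal simplex algorithm started at the origin finds its exact optimum in at most*
$$dTK\,\big(2\lceil\log_2T\rceil+1\big)$$
*expected pivots, each of which strictly improves the objective.*

**Proof:** Run one round with $D=1$ and $H=2^{\lceil\log_2T\rceil}$. The proofs of Lemmas 3.2 and 3.3 and of Corollary 4.3 remain valid for $\alpha=1$. As in Lemma 4.5, each variable is near in at most $2\log_2H+1$ stages. In each of these it changes status at most $K$ times in expectation, and in the other stages it does not change status. There are at most $2dT$ variables, and each pivot involves two. □

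Other sparsity patterns can be treated in the same way. The *column graph* of $A$ joins two columns when some row has nonzeros in both.

**Theorem 5.2** *Let $A\ge0$ have $m$ rows and $n\ge2$ columns, with all row and column sums at most $\kappa$. Let the $b_i$ and $c_j$ be independent, with unimodal densities bounded by $1/\eta$ and $1/\sigma$, respectively. Suppose $|c_j|\le1$, each $b_i$ lies in a compact interval of $[0,\infty)$, and the feasible region lies in $[0,1]^n$ for all such $b$. Then a primal simplex algorithm started at the origin finds the optimum in*
$$O\Big((m+n)\,\Psi\,\sqrt{\kappa/(\sigma\eta)}\Big)$$
*expected pivots. Here $\Psi=\sqrt{w+1}\,\log n$ if the column graph has treewidth $w$, $\Psi=n^{1/4}$ if it is planar, and $\Psi=\sqrt n$ in general.*

**Proof:** Since $A\ge0$ and $y\ge0$, every reduced cost $c_j-\sum_ia_{ij}y_i$ at the start of a stage is at most $1$. So we may take $\Lambda=1$. By Theorem 4.2, releasing a set $G$ changes the status of any one variable at most $\sqrt{\kappa|G|/(\sigma\eta)}$ times in expectation. Releasing all columns at once proves the general bound.

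For the other two bounds, process each connected component $C$ of the column graph recursively. Choose a separator $G\subseteq C$, process the components of $C\setminus G$, and then release $G$. At that time, all neighbors of $C$ outside $C$ belong to separators that are still unreleased. By Lemma 3.3, only the columns of $C$ and the rows meeting $C$ change status. Sets at the same depth of the recursion are disjoint and nonadjacent. So each variable takes part in at most one stage per depth.

For treewidth $w$, there is a separator with $|G|\le w+1$ that leaves components of size at most $|C|/2$ [17]. The depth is then $O(\log n)$. For a planar graph, there is a separator with $|G|\le\sqrt{8|C|}$ that leaves components of size at most $2|C|/3$ [15]. The sum of $\sqrt{|G|}$ over all depths is then at most $\sum_{\ell\ge0}(8n(2/3)^\ell)^{1/4}=O(n^{1/4})$. □

## 6 Discussion and Future Research

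Lee et al. [14] asked which features of their CILPs made a simplex algorithm possible. For the class studied here, convergence needs only finite-dimensional faces that are polytopes, and dual prices that decay with the discount factor. Efficiency comes from noise in $b$ and $c$, together with separators. No sign pattern is required, and no bound on the inverse of a basis is used.

Several questions remain. We do not know whether the factor $\log H$ in Theorem 4.7(a) is necessary, or whether the natural order of the periods does as well as nested dissection. For dense matrices, our nearly linear bound holds with probability $1-\delta$, while our bound in expectation has the larger factor $\sqrt H$. Finally, it would be valuable to know whether a nearly linear bound survives when the costs are arbitrary and only the right-hand side is noisy.

## References

[1] E. Bach, A. E. Black, S. Huiberts, and S. Kafer. Beyond smoothed analysis: Analyzing the simplex method by-the-book. In *Proceedings of STOC*, 2026. arXiv:2510.21613.

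[2] E. Bach and S. Huiberts. Optimal smoothed analysis of the simplex method. In *Proceedings of FOCS*, 2025.

[3] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35:855–881, 2006.

[4] K. H. Borgwardt. *The Simplex Method: A Probabilistic Analysis*. Springer, 1987.

[5] T. Brunsch, K. Cornelissen, B. Manthey, H. Röglin, and C. Rösner. Smoothed analysis of the successive shortest path algorithm. *SIAM Journal on Computing*, 44:1798–1819, 2015.

[6] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34:251–270, 1973.

[7] R. Fourer. Solving staircase linear programs by the simplex method, 2: Pricing. *Mathematical Programming*, 25:251–292, 1983.

[8] S. Gass and T. Saaty. The computational algorithm for the parametric objective function. *Naval Research Logistics Quarterly*, 2:39–45, 1955.

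[9] A. George. Nested dissection of a regular finite element mesh. *SIAM Journal on Numerical Analysis*, 10:345–363, 1973.

[10] A. Ghate, C. T. Ryan, and R. L. Smith. A simplex method for countably infinite linear programs. *SIAM Journal on Optimization*, 31:3157–3183, 2021.

[11] A. Ghate, D. Sharma, and R. L. Smith. A shadow simplex method for infinite linear programs. *Operations Research*, 58:865–877, 2010.

[12] A. Ghate and R. L. Smith. A linear programming approach to nonstationary infinite-horizon Markov decision processes. *Operations Research*, 61:413–425, 2013.

[13] J. A. Kelner and D. A. Spielman. A randomized polynomial-time simplex algorithm for linear programming. In *Proceedings of STOC*, 2006.

[14] I. Lee, M. A. Epelman, H. E. Romeijn, and R. L. Smith. Simplex algorithm for countable-state discounted Markov decision processes. Preliminary version, 2014. Published in *Operations Research*, 65:1029–1042, 2017.

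[15] R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics*, 36:177–189, 1979.

[16] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

[17] N. Robertson and P. D. Seymour. Graph minors. II. Algorithmic aspects of tree-width. *Journal of Algorithms*, 7:309–322, 1986.

[18] C. T. Ryan, R. L. Smith, and M. A. Epelman. A simplex method for uncapacitated pure-supply infinite network flow problems. *SIAM Journal on Optimization*, 28:2022–2048, 2018.

[19] B. Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. *Mathematics of Operations Research*, 41:758–774, 2016.

[20] T. C. Sharkey and H. E. Romeijn. A simplex algorithm for minimum cost network flow problems in infinite networks. *Networks*, 52:14–31, 2008.

[21] R. L. Smith and C. T. Ryan. A geometric simplex method in infinite-dimensional spaces. arXiv:2603.06948, 2026.

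[22] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51:385–463, 2004.

[23] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36:593–603, 2011.

## A Proof of Lemma 4.6

We use the partition (6). Let $\rho(i)$ be the distance from $t(i)$ to the interval $[s-L+D,\,s+L-1]$. Put
$$\epsilon_i=\kappa e^{-\max\{\rho(i),\,D/2\}},\qquad\Delta=\sum_i18d\kappa\,\alpha^{t(i)}\epsilon_i.$$
A row with $\rho(i)<D/2$ is at distance more than $D/2$ from every period of $J_2$. So A1 gives, for every row,
$$\min\Big\{\sum_{j\in J_1}|a_{ij}|,\ \sum_{j\in J_2}|a_{ij}|\Big\}\le\epsilon_i.\tag{7}$$

By A3 and (1), $\alpha^{t(i)}\le\alpha^{s-L}e^{\rho(i)/4}\le e\,\alpha^se^{\rho(i)/4}$. We also have $\epsilon_i\le\kappa e^{-\rho(i)/2-D/4}$ and $\sum_ie^{-\rho(i)/4}\le d(H+8)\le3dH$. Hence
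$$\Delta\le150\,d^2\kappa^2H\alpha^se^{-D/4}.\tag{8}$$

Fix a far variable $k$ of the restricted LP with $q\neq0$, and condition as in (4). Let $S$ be the set of pairs $(\xi,\gamma)$ for which $N_k>0$, with $N_k$ as in Theorem 4.2. We claim that any two points of $S$ satisfy
$$(\gamma-\gamma')(\xi-\xi')\ge-3\Delta.\tag{9}$$

The proof of Theorem 4.2 gives a point of $Q$ with $z_k=\xi$ that maximizes $v+\gamma u-\lambda g$ on $Q$, for some $\lambda\ge0$. Its column part $x$ maximizes $\phi^Tx$ on $\mathcal F_J(b^0)$, where
$$\phi=c^0+\gamma q-\lambda\mathbf 1_{G_s}.$$
Note that $\phi_j\le\alpha^{t(j)}$. Define $x'$ in the same way from $(\xi',\gamma')$. Then $\xi-\xi'=q^T(x-x')$.

Let $\hat x$ agree with $x$ on $J_1$ and with $x'$ on $J_2$. By (7), $(A\hat x)_i\le b^0_i+\epsilon_i$. Let $y$ be an optimal dual solution for $\phi$. By Lemma 3.2,
$$\phi^T\hat x\le y^TA\hat x\le y^Tb^0+\sum_iy_i\epsilon_i\le\phi^Tx+\Delta.$$
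This says that $\sum_{j\in J_2}(c_j^0+\gamma q_j)(x'_j-x_j)\le\Delta$. Exchanging the two points and adding, we get
$$(\gamma-\gamma')\sum_{j\in J_2}q_j(x_j-x_j')\ge-2\Delta.\tag{10}$$

If $k$ is a column, then $q$ vanishes on $J_1$, and (9) follows.

Suppose $k$ is a row. As $S$ is nonempty, this row is tight at some point of $[0,1]^J$, so $\sum_j|q_j|\ge1$. Columns more than $r$ periods away from $t(k)$ contribute at most $1/e$ to this sum. The remaining columns, at most $3d\kappa$ in number, contribute at least $1/2$. For each of them, $|\gamma-\gamma'||q_j|\le2\alpha^{t(j)}\le3\alpha^{t(k)}$. Therefore
$$|\gamma-\gamma'|\le18d\kappa\,\alpha^{t(k)}.$$
Since $k$ is far, $\rho(k)>D$, and so $\sum_{j\in J_1}|q_j|\le\epsilon_k$. Thus $|\gamma-\gamma'|\sum_{j\in J_1}|q_j|\le\Delta$. Together with (10), this proves (9).

Rescale $[0,\tau]\times[0,\tau']$ to the unit square. By (9), two points of $S$ on a line of slope $-1$ differ by at most $\sqrt{3\Delta/(\tau\tau')}$ in their first coordinate. Integrating over these lines shows that $S$ has area at most $2\sqrt{3\Delta/(\tau\tau')}$. Averaging, and using (5) and (8), we obtain
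$$\mathbb P(k\text{ changes status})\le2\sqrt{\frac{3\Delta\kappa\,\alpha^{-t(k)}}{\sigma\eta}}\le10K\sqrt H\,e^{-D/8}\,\alpha^{(s-t(k))/2}.$$

Only variables with $t(k)<s+2H$ can change status, and each period has at most $2d$ variables. Moreover,
$$2d\sum_{t<s+2H}\alpha^{(s-t)/2}\le\frac{2d\,\alpha^{-H}}{\alpha^{-1/2}-1}\le4e^2dH\le30dH.$$
A union bound completes the proof. □

## B Proof of Corollary 4.9

By Theorem 4.7, each variable almost surely changes status only finitely often. By Theorem 4.4, its value converges to its value at $x^\star$. A variable that is eventually nonbasic is therefore zero at $x^\star$.

For the converse, fix a variable $k$ and a round late enough for $k$ to appear in the restricted LP. Let $\hat z_k$ be its value at the end of that round. Write $b=b^0-\xi p$ as in (4), and condition on $b^0$, $\tau$, and $c$. Almost surely, $c^Tx$ has a unique maximizer $z^0$ on $Q$.

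If $\xi\le z_k^0$, then $z^0$ is also the maximizer on $Q_\xi$, and $\hat z_k=z^0_k-\xi$. If $\xi>z^0_k$, every maximizer on $Q_\xi$ has $k$th coordinate $\xi$, since otherwise it would be a second maximizer on $Q$. In that case $\hat z_k=0$. Hence, for every $\zeta>0$,
$$\mathbb P(0<\hat z_k\le\zeta)\le\zeta\,\mathbb E[1/\tau]\le\zeta\kappa/\eta.$$

Suppose $k$ is eventually basic but is zero at $x^\star$. By nondegeneracy, $0<\hat z_k\le\zeta$ then holds in all sufficiently late rounds. By Fatou's lemma, this event has probability at most $\zeta\kappa/\eta$. Since $\zeta$ is arbitrary, its probability is zero.

Finally, consider case (a) after the periods below $T'$ are released. Variable $k$ is far in every later stage of Step 2, so only the stages of Step 3 matter. By Corollary 4.3, its expected number of later status changes is at most
$$K\sum_{n\ge0}\alpha^{(T'+nH-t(k))/2}\le\frac{K\alpha^{(T'-t(k))/2}}{1-e^{-1/2}}\le3K\alpha^{(T'-t(k))/2}.$$
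Markov's inequality gives the last claim. □
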